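# Constructing Minimum Cost Markov Chains with Subquadratically Many Local Optimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known algorithms for constructing a minimum cost $m$-state Markov chain are built on a subroutine that finds the best state of one type at a given point. The best general bounds on the number of calls to it are quadratic in $m$. This paper shows that fewer calls suffice.

Suppose that costs lie in $[0,1]$ and every state moves to state $0$ with probability at least $\delta$. Set $L=\log(2/(\delta\varepsilon))$. Then a chain within $\varepsilon$ of optimal can be found deterministically with $\tilde O(m^{5/3})L$ calls, or with an expected $\tilde O(m^{3/2})L$ calls using randomization. These bounds do not depend on the number of permissible states. Computation between calls is not counted. Conversely, for inverse polynomial $\delta$ and $\varepsilon$, deterministic algorithms can be forced to make $\Omega(m^{3/2}/\sqrt{\log m})$ calls, and randomized ones $\Omega(m^{5/4})$.

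## I. Introduction

Throughout, $[m]=\{0,\dots,m-1\}$ and $\langle n\rangle=\{1,\dots,n\}$. The notation $\tilde O$ hides only powers of $\log m$.

An AIFV-$m$ code compresses a source by switching among $m$ coding trees [1]. Its average codeword length is the cost of a Markov chain whose states are the trees. Optimizing such codes led to the Minimum Cost Markov Chain (MCMC) problem [2], which also covers parsing with several dictionaries [3].

In these applications the permissible states are far too numerous to list. They are reached through a *local optimization*, usually a dynamic program, that returns the best state of one type at a point $\mathbf x$. We refer to one such optimization as a *call*.

The iterative algorithm of [2] makes $m$ calls per step. Dolatabadi, Golin and Zamani [4] proved that it always terminates, using a partition of $\mathbb R^{m-1}$ into $m$ cones. They also gave a binary search for AIFV-3 codes. Golin and Patupat [5] recast the problem as a linear program and applied the Ellipsoid method. Substituting an optimal cutting plane method [6], [7] gives $\tilde O(m)$ steps, and hence $\tilde O(m^2)$ calls, per bit of accuracy.

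Published methods for convex problems with many components do not improve on this. The bound of Dong et al. [8] is the sum of the components' dimensions, which here is about $m^2$. The bounds of Carmon et al. [9] are polynomial in $1/\varepsilon$.

We ask how many calls are really needed. This paper gives two kinds of answers.

The first is a pair of subquadratic algorithms. They rest on a new use of the cones of [4]. If each type is called near the center of mass of its own cone, then $O(\log m)$ calls per type verify that a whole ellipsoid lies in the feasible region.

The second is a set of lower bounds. They show that the complexity is polynomially superlinear. They also show that a deterministic algorithm that always calls all types at a common point cannot be subquadratic.

### A. The Minimum Cost Markov Chain Problem

For each $k\in[m]$ there is a finite nonempty set $\mathbb S_k$ of permissible states of *type* $k$. A state $S$ has a cost $\ell(S)$ and transition probabilities $q_j(S)$, $j\in[m]$. We assume throughout that, for a known $\delta>0$,
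$$0\le \ell(S)\le1,\qquad q_0(S)\ge\delta. \tag{1}$$
A chain $\mathbf S=(S_0,\dots,S_{m-1})$ with $S_k\in\mathbb S_k$ has a unique stationary distribution $\pi$. Its cost is $\sum_k\pi_k\ell(S_k)$. Let $y^*$ be the minimum cost. For $0<\varepsilon\le 1$, a chain is *$\varepsilon$-optimal* if its cost is at most $y^*+\varepsilon$.

### B. The Markov Chain Polytope

**Definition 1.** For $\mathbf x\in\mathbb R^{m-1}$, with the convention $x_0=0$, and $S\in\mathbb S_k$, set
$$f_k(\mathbf x,S)=\ell(S)+\sum_{j\in[m]}q_j(S)(x_j-x_k)=\ell(S)+a(S)\cdot\mathbf x .$$
Further set
$$g_k(\mathbf x)=\min_{S\in\mathbb S_k}f_k(\mathbf x,S),\qquad h(\mathbf x)=\min_kg_k(\mathbf x),\qquad K(y)=\{\mathbf x: h(\mathbf x)\ge y\}.$$
A *call* $(k,\mathbf x)$, for any $\mathbf x\in\mathbb R^{m-1}$, returns some state attaining $g_k(\mathbf x)$, with its cost and transition probabilities.

The function $h$ is concave. For $y\ge0$, the sets $K(y)$ are the horizontal sections of the Markov Chain Polytope.

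**Proposition 1** ([4], [5]; [3, Theorem 1]). *The maximum of $h$ is $y^*$. It is attained at a point $\mathbf x^*\in[-1/\delta,1/\delta]^{m-1}$.*

### C. The Results

**Theorem 1.** *Assume (1) and let $L=\log(2/(\delta\varepsilon))$. An $\varepsilon$-optimal chain can be found*

*(a) deterministically, with $\tilde O(m^{5/3})L$ calls;*

*(b) by a randomized algorithm that never errs, with an expected $\tilde O(m^{3/2})L$ calls.*

Suppose all costs and probabilities are multiples of $2^{-b}$. By Cramer's rule, distinct chain costs then differ by at least $2^{-O(mb)}$. So an exact optimum takes $\tilde O(m^{8/3})b$ calls deterministically, or $\tilde O(m^{5/2})b$ in expectation. Cutting planes give $\tilde O(m^3)b$.

**Theorem 2.** *Let $m$ be large and $\varepsilon=m^{-3}$. In the worst case over instances satisfying (1), finding an $\varepsilon$-optimal chain requires*

*(a) $\Omega\big(m\min\{1/\delta,\sqrt{m/\log m}\}\big)$ calls deterministically, for every $\delta\le1/8$;*

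*(b) $\Omega(m^{5/4})$ calls for success probability $2/3$, when $\delta=1/m$;*

*(c) $\Omega(m^2)$ calls, when $\delta=1/m$, for a deterministic algorithm that calls all $m$ types at a common point in each step.*

The exponents in the two theorems do not match, and we leave the gaps open. Our algorithms evaluate Gaussian integrals exactly between calls, and we make no claim about their running time. The gain is in the dependence on $m$, so it does not speed up AIFV-$m$ coding for fixed $m$.

Several of our tools are borrowed.

- Dividing a measure equally among cells is semi-discrete optimal transport [10]. A related balanced point underlies the fixed point algorithm of [11].
- Charging the motion of a Steiner point to mean width comes from convex body chasing [12].
- Stretching space along cuts is Shor's idea [13], and the weight doubling is Clarkson's [14].
- Section V uses the dyadic arguments of Rademacher–Menshov and of [15].
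- Hiding a chain among many components is standard in finite-sum lower bounds [16].

We may assume that $m$ exceeds any fixed constant, by adding types that are never entered. Set
$$\Lambda=\ln m,\quad \beta=\Lambda^{-1},\quad \eta=\Lambda^{-6},\quad r=\Lambda^{-7},\quad \rho=2\sqrt\Lambda,\quad \nu=m^{-10}.$$
For a positive definite matrix $G$, write $\|v\|_G=\sqrt{v^TGv}$ and $\|a\|_G^*=\sqrt{a^TG^{-1}a}$.

## II. Testing an Ellipsoid with Few Calls

The closures of the cones of [4] are
$$C_k=\{v\in\mathbb R^{m-1}: v_k\ge v_j\text{ for all }j\in[m]\},\qquad v_0=0.$$
As observed in [4, Lemma 1], and as is visible from Definition 1,
$$a(S)\cdot v\le0\qquad\text{for all }S\in\mathbb S_k,\ v\in C_k. \tag{2}$$

**Lemma 1.** *For every positive definite $G_0$ there are points $\psi,u_0,\dots,u_{m-1}$ and subspaces $W_0,\dots,W_{m-1}$, depending only on $G_0$, such that $\|u_k\|_{G_0}\le\rho$, $\dim W_k\le\rho^2$, and*
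$$a(S)\cdot(\psi-u_k)\ \ge\ \tfrac12\min_{w\in W_k}\|a(S)-w\|^*_{G_0}\qquad\text{for all }S\in\mathbb S_k.$$

*Proof.* Let $X\sim N(0,G_0^{-1})$. The convex function
$$\psi\mapsto \mathbb E\max_{j\in[m]}(X_j-\psi_j)+\frac1m\sum_j\psi_j\qquad(X_0=\psi_0=0)$$
is at least $\frac1m\sum_j\psi_j-\min_j\psi_j$, so it has a minimizer $\psi$. Its $k$th partial derivative is $1/m-\Pr[X\in\psi+C_k]$. Hence every cone $\psi+C_k$ has probability $1/m$.

Change coordinates so that $G_0=I$. Condition $X$ on lying in $\psi+C_k$, and let $u_k$ and $\Sigma$ be its conditional mean and covariance. The conditional law has relative entropy $\ln m$ with respect to $N(0,I)$. Gaussians maximize entropy for a given covariance, so the eigenvalues $\sigma_i$ of $\Sigma$ satisfy
$$\|u_k\|^2+\sum_i(\sigma_i-1-\ln\sigma_i)\le2\Lambda .$$
Thus $\|u_k\|\le\rho$, and at most $4\Lambda$ eigenvalues are below $1/4$. Let $W_k$ be the span of their eigenvectors.

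Let $a=a(S)$. By (2), $Y=a\cdot(\psi-X)$ is nonnegative under the conditional law. It is also log-concave, being an affine image of a log-concave vector. Every nonnegative log-concave variable satisfies $\mathbb EY^2\le2(\mathbb EY)^2$ [17]. Therefore
$$a\cdot(\psi-u_k)=\mathbb EY\ge\sqrt{a^T\Sigma a}\ge\tfrac12\operatorname{dist}(a,W_k).\qquad\square$$

**Definition 2.** Fix a level $y'$ and matrices $G\succeq G_0$, with the data of Lemma 1 for $G_0$. Let $\{w_i\}$ be a basis of $W_k$ that is orthonormal for $\|\cdot\|_G^*$. To *test type $k$ at $z$*, call type $k$ at the points
$$z+\tfrac\eta\rho\,G^{-1}G_0u_k+\eta d,\qquad d\in\{0\}\cup\{\pm G^{-1}w_i\}.$$
The test *passes* if $g_k\ge y'$ at all of them. Otherwise it *fails with* a returned state whose value is below $y'$.

A test uses $O(\log m)$ calls, all within $\|\cdot\|_G$-distance $2\eta$ of $z$.

**Lemma 2.** *If type $k$ passes at $z$, then for every $S\in\mathbb S_k$, with $a=a(S)$,*
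$$f_k\big(z+\tfrac\eta\rho\psi,\,S\big)\ \ge\ y'+8r\|a\|_G^*-\eta\sqrt{a^T(G_0^{-1}-G^{-1})a}.$$

*Proof.* Write $a=a'+a''$, where $a'$ is the $\|\cdot\|^*_G$-orthogonal projection of $a$ onto $W_k$. Passing gives
$$f_k\big(z+\tfrac\eta\rho G^{-1}G_0u_k,\,S\big)\ge y'+\eta\max_i|a^TG^{-1}w_i|\ge y'+\tfrac\eta\rho\|a'\|_G^*.$$
Since $G\succeq G_0$, Lemma 1 gives $a\cdot(\psi-u_k)\ge\frac12\|a''\|_G^*$. Let $M=G_0^{-1}-G^{-1}$, so that $0\preceq M\preceq G_0^{-1}$. By Cauchy–Schwarz,
$$a\cdot(u_k-G^{-1}G_0u_k)=a^TMG_0u_k\ge-\rho\sqrt{a^TMa}.$$
Add $\eta/\rho$ times the last two inequalities to the first, and use $\eta/(2\rho)\ge8r$. $\square$

The shift $\psi$ is the same for all types. So if all types pass at $z$ with $G=G_0$, then $K(y')$ contains a $\|\cdot\|_G$-ball of radius $8r$.

## III. The Search Algorithm

We first make the sets $K(y)$ bounded. Let $B=1+1/\delta$. For each $j\ne0$ add two artificial states of cost $B$. One has type $j$ and moves to $0$. The other has type $0$ and moves to $0$ or $j$ with equal probability.

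Both have value at least $1$ at $\mathbf x^*$, so $h$ still has its maximum $y^*$ at $\mathbf x^*$. A call to the enlarged instance needs one real call. Lemmas 1 and 2 do not use (1), so they apply to it.

**Definition 3.** The *width* of a compact convex set $P$ is $w(P,G)=\mathbb E\max_{\mathbf x\in P}\xi\cdot\mathbf x$, where $\xi\sim N(0,G)$. A triple $(y,P,G)$ is *rounded* if $K(y)\subseteq P$, $w(P,G)\le m$, and $K(y)$ contains a $\|\cdot\|_G$-ball of radius $r$.

Sections IV and V prove the following.

**Proposition 2.** *There is a procedure* Run *that, given a rounded triple $(y,P,G)$ and $y'>y$, does one of two things.*

*(i) It correctly reports that $y^*<y'+(y'-y)/2$.*

*(ii) It returns a compact convex $P'\supseteq K(y')$ and $G'$ such that $w(P',G')\le2m$ and $K\big(\frac{y+y'}2\big)$ contains a $\|\cdot\|_{G'}$-ball of radius $4r$.*

*A deterministic version uses $\tilde O(m^{5/3})$ calls. A randomized version that never errs uses an expected $\tilde O(m^{3/2})$.*

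> **Algorithm 1: Finds an $\varepsilon$-optimal chain.**
>
> *Initialization:* Call each type once. Set $y=-B$, $\bar y=1$, $P=[-4B,4B]^{m-1}$ and $G=I/(4B)^2$.
>
> While $\Delta=\bar y-y$ exceeds $\varepsilon$:
> 1. Apply Run to $(y,P,G)$ with $y'=y+\Delta/2$.
> 2. On outcome (i), set $\bar y\leftarrow y+3\Delta/4$.
> 3. On outcome (ii), apply Run to $(y,P,G)$ again, with $y'=y+\Delta/8$, obtaining $P',G'$. Replace $(y,P,G)$ by $\big(y+\frac{\Delta}{16},\ P'+\frac12(P'-P'),\ G'/16\big)$.
>
> Return a cheapest chain made of real states that calls have returned.

*Proof of Theorem 1.* We show that $(y,P,G)$ stays rounded and that $y\le y^*\le\bar y$.

Initially the artificial states force $-4B\le x_j\le2B$ on $K(-B)$, and $w(P,G)\le m$. Since $\|a(S)\|\le\sqrt2$, the $\|\cdot\|_G$-ball of radius $r$ about the origin lies in $K(-B)$.

Step 2 is justified by (i). In step 3, the first run has shown that $y^*\ge y+\Delta/4$. Hence the second run cannot have outcome (i).

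Let $\mathbf x\in K(y+\Delta/16)$. By concavity, $\mathbf x'=\frac23\mathbf x+\frac13\mathbf x^*$ lies in $K(y+\Delta/8)\subseteq P'$, as does $\mathbf x^*$. So $\mathbf x=\mathbf x'+\frac12(\mathbf x'-\mathbf x^*)$ lies in the new $P$. That set has width at most $4m$ under $G'$. Dividing $G'$ by $16$ therefore gives a rounded triple.

Each iteration multiplies $\Delta$ by at most $15/16$, so there are $O(L)$ iterations.

Finally, consider the instance consisting only of the real states that were returned. It satisfies (1), and every answer received is a valid answer for it too. Its minimum cost therefore also lies in the final interval $[y,\bar y]$. Thus the returned chain is $\varepsilon$-optimal. $\square$

## IV. Cuts, Stretches and Rounds

Fix a run, and choose coordinates in which its initial $G$ is $I$. Unmarked norms refer to these coordinates. The run modifies its own copies of $P$ and $G$ by two *operations*.

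- A *cut* with $S\in\mathbb S_k$ replaces $P$ by $P\cap\{\mathbf x:f_k(\mathbf x,S)\ge y'\}$.
- A *stretch* along $d$, where $\|d\|_G^*\le\beta$, replaces $G$ by $G+\beta^2dd^T$.

Thus $P$ always contains $K(y')$, and $G$ only increases. The run stops with outcome (i) as soon as $P$ is empty or $\operatorname{tr}G>m^3$.

For the current $P$ and $G$, define the smooth convex function
$$F(\theta)=\mathbb E\max_{\mathbf x\in P}\,(\xi+\theta)\cdot\mathbf x,\qquad\xi\sim N(0,G).$$
Then $F(0)$ is the width of $P$, and $\nabla F(0)$ is its Steiner point. The *size* of an operation is $\nu$ plus the absolute change it causes in $F(0)$.

**Lemma 3.** *Suppose $F(0)\le2m$, and consider only cuts that leave $P$ nonempty.*

*(a) If $\|\theta\|_G^*\le2\beta$, an operation changes $F(\theta)$ by at most twice its size.*

*(b) If $F(\theta+d)+F(\theta-d)-2F(\theta)\le s$ for some $\theta$ with $\|\theta\|_G^*\le2\beta$, then a stretch along $d$ raises $F(0)$ by at most $\beta s+\nu$.*

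*(c) Suppose $\|\theta\|_G^*\le\beta$ and a test at $\nabla F(\theta)$ fails with $S$. If the cut with $S$ lowers $F(0)$ by $\kappa$, then a subsequent stretch along $\beta a(S)/\|a(S)\|_G^*$ raises it by at most $\kappa/2+\eta$.*

*Proof.* See the appendix. $\square$

To *process* $S$ is to perform the cut and the stretch in (c).

A *round* tests the types in turn, without going back to those that have passed. Different types therefore pass at different points. To keep these points close together, the round tilts the Gaussian by a vector $\theta$.

Its parameters are a number $\Gamma\ge1$ and a *frozen* subspace $U$. During a run, $\Gamma$ is fixed and $U$ only grows. Write $\theta^\perp$ for the projection of $\theta$ onto $U^\perp$, and set $\lambda=16\Lambda^2\Gamma$.

> **Algorithm 2: One round.**
>
> *Initialization:* Set $G_0=G$ and $z=\nabla F(0)$.
>
> For each type $k$, repeat the following until $k$ passes.
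> 1. If the operations of this round have total size above $\Gamma$, abandon the round (an *overflow*).
> 2. Let $\theta$ minimize $\Phi(\theta)=F(\theta)-\theta\cdot z+\frac\lambda2\|\theta^\perp\|^2$ subject to $\|\theta\|^*_{G_0}\le\beta$. Before the first operation, take $\theta=0$.
> 3. If $\|\theta\|^*_{G_0}=\beta$, stretch along $\theta/2$ and abandon the round (a *reset*).
> 4. Test type $k$ at $\nabla F(\theta)$. If the test fails with $S$, process $S$.

In step 4 the minimizer is interior, so $\nabla F(\theta)=z+v$ with $v=-\lambda\theta^\perp\in U^\perp$. We call $v$ the *displacement*.

The next two lemmas are proved together by induction on the operations. The estimates for an operation need only that $F(0)\le2m$ held before it.

**Lemma 4.** *Let $\theta_0=0,\theta_1,\dots$ be the minimizers computed in a round, and $v_i=-\lambda\theta_i^\perp$. Let $V_i$ be the total size of the round's operations preceding $\theta_i$. Then*
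$$\|v_i-v_j\|^2\le4\lambda|V_i-V_j|.$$
*In particular, $\|v_i\|\le8\Lambda\Gamma$ and $\|\theta_i^\perp\|\le\beta/2$.*

*Proof.* Let $\Phi_i$ be the function minimized by $\theta_i$. It is a convex function plus $\frac\lambda2\|\theta^\perp\|^2$, and its domain does not depend on $i$. Hence
$$\Phi_i(\theta_j)-\Phi_i(\theta_i)\ge\tfrac\lambda2\|\theta_i^\perp-\theta_j^\perp\|^2.$$
Add the same inequality with $i$ and $j$ exchanged. By Lemma 3(a), $|\Phi_i-\Phi_j|\le2|V_i-V_j|$ on the domain, which gives the first claim. The others follow from $V_i\le\Gamma$. $\square$

**Lemma 5.** *Suppose $\Gamma\dim U\le2m/\Lambda^6$ throughout the run. Then $F(0)\le2m$ throughout. The run has $O(m\Lambda^5)$ cuts, $O(\Lambda^5\dim U)$ resets and at most $8m/\Gamma$ overflows. Any report of outcome (i) is correct.*

*Proof.* The stopping rule keeps $\operatorname{tr}G\le2m^3$. Processing a state multiplies $\det G$ by $1+\beta^4$. This bounds the number of cuts.

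Suppose there have been $n$ resets, with stretches along $d_1,\dots,d_n$. Put $M_i=I+\beta^2\sum_{j\le i}d_jd_j^T$. In the round of the $i$th reset, $M_{i-1}\preceq G_0$ and $\|d_i\|_{G_0}^*=\beta/2$. Hence
$$\det M_n\ge(1+\beta^4/4)^n\ge e^{n\beta^4/8}.$$
By Lemma 4, each $d_i$ is within $\beta/4$ of the current $U$. The determinant of $M_n$ is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. So
$$\det M_n\le(2m^3)^{\dim U}e^{n\beta^4/16}.$$
It follows that $n=O(\Lambda^5\dim U)$.

We next bound the effect of a reset on the width. Let $\tilde F(\theta)=F(\theta)-\theta\cdot z$. The minimizer satisfies $\tilde F(\theta)\le\Phi(\theta)\le\Phi(0)=\tilde F(0)$. At the start of the round $\tilde F$ was minimized at $0$. Lemma 3(a) therefore gives $\tilde F(\theta/2)\ge\tilde F(0)-4\Gamma$, and so
$$F(\theta)+F(0)-2F(\theta/2)\le8\Gamma .$$
By Lemma 3(b), the reset raises $F(0)$ by at most $\Gamma$.

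Let $\kappa$ be the total decrease of $F(0)$ due to cuts. By Lemma 3(c), the total increase is at most
$$\kappa/2+O(m\Lambda^5\eta)+O(\Lambda^5\Gamma\dim U)\le\kappa/2+m.$$
Thus $0\le F(0)\le2m-\kappa/2$, and $\kappa\le4m$. All operations together have size at most $8m$, which bounds the overflows.

Finally, suppose $y^*\ge y'+(y'-y)/2$. Shrink the ball in $K(y)$ towards $\mathbf x^*$ by the factor $1/3$. By concavity the result lies in $K(y')\subseteq P$. So $P$ is nonempty, and
$$2m\ge F(0)\ge\tfrac r3\,\mathbb E\|\xi\|\ge\tfrac r4\sqrt{\operatorname{tr}G}.$$
Hence $\operatorname{tr}G<m^3$, and outcome (i) is not reported. $\square$

**Lemma 6.** *Under the hypothesis of Lemma 5, suppose $T\ge4\Lambda^2$ rounds have been completed. Let $v_{k,t}$ be the displacement with which type $k$ passed in the $t$th of them. If*
$$\frac1T\sum_{t=1}^T|a\cdot v_{k,t}|\le\frac r2\|a\|\qquad\text{for all }k\text{ and }a, \tag{3}$$
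*then the current $P$ and $G$ satisfy outcome (ii).*

*Proof.* Let $Z_t$ be the point $z+\frac\eta\rho\psi$ of the $t$th completed round. Let $G_t^-$ and $G_t^+$ be that round's initial and final matrices. For $S\in\mathbb S_k$ and $a=a(S)$, Lemma 2 gives
$$f_k(Z_t,S)\ge y'+8r\|a\|_G^*-\eta\sqrt{a^T\big((G_t^-)^{-1}-(G_t^+)^{-1}\big)a}-|a\cdot v_{k,t}|.$$
The quantities under the root sum over $t$ to at most $\|a\|^2$. So the root terms average to at most $\eta\|a\|/\sqrt T\le\frac r2\|a\|$. By (3), the mean $\bar Z$ of the $Z_t$ satisfies
$$f_k(\bar Z,S)\ge y'+8r\|a\|_G^*-r\|a\|.$$
The center $\mathbf x^\circ$ of the ball in $K(y)$ satisfies $f_k(\mathbf x^\circ,S)\ge y+r\|a\|$. At the midpoint of $\bar Z$ and $\mathbf x^\circ$, every state therefore has value at least $\frac{y+y'}2+4r\|a\|_G^*$. This midpoint is the center of the required ball. $\square$

## V. Proof of Proposition 2

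It remains to enforce (3). The deterministic version keeps the displacements from accumulating in any one direction. The randomized version makes most of them zero.

### A. The Deterministic Version

Set
$$\Gamma=m^{1/3}/\Lambda^9,\qquad T=\lceil\Lambda^{21}\Gamma^2\rceil,\qquad\Theta=2^{10}\Lambda^4\Gamma^2.$$

**Lemma 7.** *For each completed round there is a matrix $N\succeq0$, with range in $U^\perp$ and $\operatorname{tr}N\le\Theta$, such that $vv^T\preceq N$ for every displacement $v$ of that round.*

*Proof.* The sequence $v_0=0,v_1,\dots$ has at most $m^2$ terms. Repeat its last term until the last index is a power of two. The dyadic intervals $J$ of indices form at most $4\Lambda$ levels. Let $e_J$ be the increment of the sequence over $J$, and put $N=4\Lambda\sum_Je_Je_J^T$.

Each $v_i$ is a sum of at most $4\Lambda$ of the $e_J$. So $v_iv_i^T\preceq N$ by Cauchy–Schwarz. By Lemma 4, the numbers $\|e_J\|^2$ sum to at most $4\lambda\Gamma$ on each level. Hence $\operatorname{tr}N\le64\Lambda^2\lambda\Gamma=\Theta$. $\square$

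The run starts with $U=\{0\}$ and performs rounds until $T$ have been completed. Let $N_t$ be the matrix of the $t$th completed round, and $A_t=N_1+\dots+N_t$. After that round, as long as some unit vector $u\in U^\perp$ has $u^TA_tu\ge\Theta$, the run adjoins $u$ to $U$.

The adjoined vectors are orthonormal and $\operatorname{tr}A_t\le T\Theta$. So $\dim U\le T$, and the hypothesis of Lemma 5 holds.

**Lemma 8.** $A_T\preceq8\Lambda^2\Theta I$.

*Proof.* Let $Y_t$ be the space $U^\perp$ during the $t$th completed round, so that $Y_1\supseteq\dots\supseteq Y_T$. Every unit vector $u\in Y_t$ satisfies
$$u^TA_tu=u^TA_{t-1}u+u^TN_tu\le2\Theta. \tag{4}$$

Write $A_T=RR^T$ with $R=[N_1^{1/2}\ \cdots\ N_T^{1/2}]$. Divide the rows of $R$ into blocks according to the orthogonal spaces $Y_j\cap Y_{j+1}^\perp$, where $Y_{T+1}=\{0\}$. Since $N_t$ has range in $Y_t$, the matrix $R$ is block lower triangular. By (4), its submatrix with row blocks $\ge t$ and column blocks $\le t$ has norm at most $\sqrt{2\Theta}$.

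Repeated halving splits the lower triangle into the diagonal and $\lceil\log_2T\rceil$ further layers. Each layer consists of rectangles that share no rows or columns, and each rectangle lies in one of the submatrices above. So the diagonal and every layer have norm at most $\sqrt{2\Theta}$. Hence $\|R\|\le2\Lambda\sqrt{2\Theta}$. $\square$

Lemmas 7 and 8 give
$$\frac1T\sum_t|a\cdot v_{k,t}|\le\sqrt{a^TA_Ta/T}\le\sqrt{2^{13}\Lambda^{-15}}\,\|a\|\le\frac r2\|a\|,$$
which is (3). By Lemma 5 the number of rounds, including abandoned ones, is
$$T+O(\Lambda^5T)+O(m/\Gamma)=\tilde O(m^{2/3}).$$
Each round has at most $m$ passing tests, and each failing test causes a cut. The run therefore makes $\tilde O(m^{5/3})$ calls.

### B. The Randomized Version

Set $\Gamma=\sqrt m$, $T=\lceil32\Lambda^9\Gamma\rceil$ and $U=\{0\}$. By Lemma 4 there are no resets. Give each type weight $1$, and repeat the following *attempt* until $T$ rounds have been completed.

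1. Set $G_0=G$ and $z=\nabla F(0)$. Draw $\lceil T\Lambda\rceil$ types independently, in proportion to their weights, and test them at $z$. If a test fails, process its state and end the attempt.
2. Test all types at $z$, and let $\mathcal B$ be the set of those that fail. If $\mathcal B$ carries more than a $1/T$ fraction of the weight, process one failing state and end the attempt.
3. Perform a round for the types in $\mathcal B$ only. The others have already passed with displacement $0$. If the round is completed, double the weights in $\mathcal B$.

Lemma 5 still applies, because the additional cuts are the case $\theta=0$ of Lemma 3(c).

The total weight never exceeds $m(1+1/T)^T\le em$. So each type lies in $\mathcal B$ in at most $\log_2(em)\le2\Lambda$ completed rounds. By Lemma 4, the left side of (3) is at most $16\Lambda^2\Gamma\|a\|/T\le\frac r2\|a\|$. This holds for every outcome of the sampling.

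Each attempt makes a cut or completes a round, so there are $\tilde O(m)$ attempts. Step 1 thus uses $\tilde O(m^{3/2})$ tests in all.

If the failing types carry more than a $1/T$ fraction of the weight, step 1 misses them with probability at most $1/m$. Attempts that end in step 2 therefore add an expected $\tilde O(m)$ tests. At most $T+8m/\Gamma+1=\tilde O(\sqrt m)$ attempts reach step 3, and they add $\tilde O(m^{3/2})$ tests. This proves Proposition 2.

## VI. Lower Bounds

Let $n=m-1$. All three lower bounds use one family of instances.

**Definition 4.** A *ladder* with parameter $D\le n$ has distinct *special* types $k_1,\dots,k_t\in\langle n\rangle$, where $t\le D$. It also has a nonempty family of nonempty sets $Z\subseteq\langle n\rangle$, each containing at most $|Z|/(4D)$ special types.

Type $0$ has a single state, of cost $0$. It stays at $0$ with probability $1/2$ and otherwise moves uniformly into $\langle n\rangle$. All other states have cost $1$ and are of three kinds.

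- Every type $k\ne0$ has a *decoy* for each $Z$. It moves to $0$ with probability $1/(4D)$ and otherwise uniformly into $Z$.
- For $s>1$, type $k_s$ has a *link*. It moves to $0$ with probability $1/(4D)$ and otherwise to $k_{s-1}$.
- Type $k_1$ has an *exit*, which moves to $0$.

**Lemma 9.** *If $t\ge2$, every $m^{-3}$-optimal chain uses the link of $k_t$.*

*Proof.* Let $\tau_k\le4D$ be the expected time to reach $0$ from $k$. The chain's cost is $A/(1+A)$, where $A=\frac1{2n}\sum_{k\ne0}\tau_k\le2D$.

A decoy reaches $0$ or a special type with probability at most $1/(2D)$, and nonspecial types have only decoys. So $\tau_k\ge2D$ whenever $k$ uses a decoy.

Suppose $k_t$ uses a decoy, and switch every special type to its link or exit. By induction on $s$, the new $\tau_{k_s}$ is at most $s$ and at most its old value. Consequently no $\tau_k$ increases, while $\tau_{k_t}$ falls by at least $D$. The cost falls by at least $\frac{D}{2n(1+2D)^2}>m^{-3}$. $\square$

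*Proof of Theorem 2(a).* Set
$$D=\Big\lfloor\min\Big\{\tfrac1{4\delta},\ \tfrac1{10}\sqrt{n/\lceil\log_2m\rceil}\Big\}\Big\rfloor,\qquad p=8D\lceil\log_2m\rceil.$$
Then $D\ge2$ and $Dp\le n/8$. Suppose the algorithm makes fewer than $(D-1)\lfloor n/4\rfloor$ calls.

An adversary starts with $k_1$ and one set of $p$ nonspecial types. On a call $(k,\mathbf x)$ with $k\ne0$, it adds to the family the set of $p$ currently nonspecial types with the smallest coordinates. It then returns a best state among those defined so far. We count sets with multiplicity; there are at most $Dn/4$ of them.

After each stage of $\lfloor n/4\rfloor$ calls, and once more when the algorithm stops, the adversary chooses $k_{t+1}$. It excludes

1. the special types;
2. the types called in the current stage;
3. the types for which some call produced a set containing $k_t$;
4. the types lying in more than $n/4$ sets.

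Rule 4 excludes at most $Dp\le n/8$ types. Since $k_t$ itself was not excluded by rule 4, rule 3 excludes at most $n/4$. So at least $n/4$ candidates remain.

The adversary takes the candidate minimizing $\sum_Z2^{s(Z)}$, where $s(Z)$ is the number of special types in $Z$. By averaging, this multiplies the sum by at most $1+4p/n$. Each new set adds $1$. The sum thus stays below $e^{1/2}Dn/4\le m^2$. Hence $s(Z)\le2\log_2m\le p/(4D)$, and the final instance is a ladder.

All earlier answers remain valid. A later decoy uses $p$ types that were nonspecial earlier, so it cannot beat an earlier answer. By rules 2 and 3, at each earlier call to type $k_{t+1}$, the type $k_t$ was nonspecial and outside that call's set. So the new link cannot beat the answer to that call either.

The output must be permissible in the instance as it stood when the algorithm stopped. It therefore omits the last link, and Lemma 9 applies. $\square$

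Parts (b) and (c) are proved in the appendix.

**Corollary 1.** *For $\sqrt{(\log m)/m}\le\delta\le1/8$ and $\varepsilon=m^{-3}$, the iterative algorithm of [2], [4] reaches an $\varepsilon$-optimal chain within a factor $O(\log m)$ of the smallest worst-case number of calls achievable deterministically.*

*Proof.* Let a chain's hyperplanes meet at $(\mathbf x,y)$. The numbers $x_k+y/\delta$ are its expected total costs in the process obtained by subtracting $\delta$ from every $q_0$. The iterative algorithm is therefore policy iteration with discount factor $1-\delta$, whose error contracts by that factor in each step [18]. So $O(\delta^{-1}\log m)$ steps of $m$ calls suffice. Now apply Theorem 2(a). $\square$

## Appendix: Remaining Proofs

**Proof of Lemma 3.** Change coordinates so that the current $G$ is $I$, and write $\sigma_P(\xi)=\max_{\mathbf x\in P}\xi\cdot\mathbf x$. A segment of length $l$ has width $l/\sqrt{2\pi}$. So $P$ has diameter at most $6m$.

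Suppose $0\le\phi(\xi)\le6m(1+\|\xi\|)$ and $\|\theta\|\le2\beta$. We claim that
$$\mathbb E\phi(\xi+\theta)\le2\,\mathbb E\phi(\xi)+\nu,\qquad\mathbb E\phi(\xi)\le2\,\mathbb E\phi(\xi+\theta)+\nu. \tag{5}$$
Indeed, $\mathbb E\phi(\xi+\theta)=\mathbb E\big[\phi(\xi)e^{\theta\cdot\xi-\|\theta\|^2/2}\big]$. The exponential lies in $[1/2,2]$ unless $|\theta\cdot\xi|>1/2$. That event has probability at most $2e^{-\Lambda^2/32}$. By Cauchy–Schwarz it contributes less than $\nu$ to either expectation.

(a) For a cut that produces $P'$, apply (5) to $\phi=\sigma_P-\sigma_{P'}$. A stretch replaces $\xi$ by $\xi+\beta\gamma d$, where $\gamma$ is an independent standard normal variable. In that case apply (5) to
$$\phi(\xi)=\mathbb E_\gamma\,\sigma_P(\xi+\beta\gamma d)-\sigma_P(\xi),$$
which is nonnegative by convexity.

(b) Let $Q(t)=F(td)+F(-td)-2F(0)$. Applying (5) to $\phi(\xi)=\sigma_P(\xi+d)+\sigma_P(\xi-d)-2\sigma_P(\xi)$ gives $Q(1)\le2s+\nu$.

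The stretch raises $F(0)$ by $\frac12\mathbb EQ(\beta\gamma)$. For $|t|\le1$, convexity gives $Q(t)\le|t|Q(1)$. For all $t$ we have $Q(t)\le6m|t|$, so the event $|\gamma|>\Lambda$ contributes less than $\nu/2$. The increase is therefore at most $\beta s+\nu$.

(c) Let $a=a(S)$ and $d=\beta a/\|a\|$. Translate so that the cut reads $a\cdot\mathbf x\ge0$. This changes neither widths nor second differences.

The failing call was within $2\eta$ of $\nabla F(\theta)$, so $d\cdot\nabla F(\theta)\le2\eta\beta$. Let $F'\le F$ be the function after the cut. It is nondecreasing in the direction $d$. Using convexity of $F$ and (5),
$$\begin{aligned}
F'(\theta)+F'(\theta-2d)-2F'(\theta-d)&\le F(\theta)-F'(\theta-d)\\
&\le d\cdot\nabla F(\theta)+(F-F')(\theta-d)\\
&\le2\eta\beta+2\kappa+\nu .
\end{aligned}$$
By (b), the stretch raises the width by at most $\beta(2\eta\beta+2\kappa+\nu)+\nu\le\kappa/2+\eta$. $\square$

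**Proof of Theorem 2(b).** Let $D=\lfloor n^{1/4}\rfloor$ and $p=4D^2$. Take all $p$-subsets of $\langle n\rangle$ as the family, and choose distinct $k_1,\dots,k_D$ uniformly at random. This is a ladder. It suffices to show that a deterministic algorithm with few calls usually fails on it.

Let $Z(\mathbf x)$ be a set of $p$ types with the smallest coordinates, chosen by a fixed rule. When this decoy is a minimizer, it is the state returned. The link of $k_{s+1}$ can then be returned only if $k_s\in Z(\mathbf x)$.

A permissible output contains at most $D$ links. For each of them, append one call to its type, with coordinate $-1$ at the link's target and $0$ elsewhere. Suppose there are now at most $cnD$ calls. By Lemma 9, a successful execution calls type $k_D$ with $k_{D-1}\in Z(\mathbf x)$.

Compare this with a simulation in which a prefix $k_1,\dots,k_j$ is public, initially with $j=1$. The type $k_{j+1}$ becomes public when it is called, or after $\lceil n/4\rceil$ calls have missed it. Public types and type $0$ are answered correctly. All others are answered with the decoy $Z(\mathbf x)$.

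A call $(k,\mathbf x)$ is a *leak* if $k=k_{s+1}$ and $k_s\in Z(\mathbf x)$ for some $s>j$. The two executions agree until the first leak. So success requires that the simulation leaks or makes $k_D$ public.

Given the simulation's history, $k_{j+1}$ is uniform on at least $n/2$ types. The later special types are uniform on those that remain. Each call is therefore a leak with probability at most $4Dp/n^2$. The probability of any leak is at most $16cD^4/n\le16c$.

The expected number of types made public is at most $cnD(2/n+4/n)=6cD$. So $k_D$ becomes public with probability at most $12c$. The success probability is at most $28c$, which is below $2/3$ for $c=1/50$. $\square$

**Proof of Theorem 2(c).** Let $D=\lfloor n/4\rfloor$, and suppose the algorithm stops within $D-2$ steps. The adversary uses only singleton sets $Z=\{j\}$, and never makes such a $j$ special. It starts with $k_1$ and one singleton.

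When the point $\mathbf x$ of step $t$ is announced, the adversary adds $\{j\}$ for a nonspecial $j$ with the smallest $x_j$. It then chooses $k_{t+1}$ among the types that are neither special nor in a singleton. Finally it answers all $m$ calls from the states defined so far.

Every decoy or link added later points to a type that was nonspecial when $j$ was chosen. It therefore cannot beat the decoy $\{j\}$ at $\mathbf x$, and the answers remain valid.

When the algorithm stops, the adversary adds one more special type. The output omits its link, so Lemma 9 applies. Hence $\Omega(m)$ steps, of $m$ calls each, are needed. $\square$
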